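# A NOTE ON THE LEADING CONSTANT IN $L_1$ ORACLE INEQUALITIES FOR COPULA DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biau and Wegkamp bounded the expected $L_1$ error of a minimum distance estimate of a bivariate copula density by 3 times the best error in the model, plus a remainder involving the area $\phi$ of tubes around the Yatracos sets. We find the order of the smallest remainder that can accompany a constant $\kappa\in[2,3]$, in the worst case over models satisfying their conditions. The marginals are continuous and unknown, the true copula density is bounded by 2, the VC-dimensions have a fixed and sufficiently large bound, and $\phi$ exceeds a constant multiple of $\sqrt{\log n/n}$. If the estimate must be a copula density, the order is $\phi+(3-\kappa)^2$, so the constant 3 cannot be lowered even by leaving the model. If the estimate may be any density, the order is $\phi/(\kappa-2+\sqrt\phi)$. We also construct a single model in which, up to logarithms, the constant 2 is attained with remainder $n^{-1/2}$ when the marginals are known, and requires remainder $n^{-1/4}$ when they are not.

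## 1. Introduction

A bivariate distribution function $H$ with continuous marginals $F$ and $G$ determines a unique copula $C$ through the relation $H(x,y)=C(F(x),G(y))$ [cf. Sklar (1959)]. Suppose that $C$ has a density $c$, to be estimated from $n$ observations with the help of a model $\mathcal C=\{c_\alpha:\alpha\in\Xi\}$ of copula densities. The marginals are unknown, and the model need not contain $c$. Write $\|\cdot\|$ for the $L_1$ norm on $[0,1]^2$ and
$$\operatorname{opt}(c)=\inf_{\alpha\in\Xi}\|c_\alpha-c\|.$$

Biau and Wegkamp (2005) adapted the method of Yatracos (1985) and Devroye and Lugosi (2001) to this problem. Their estimate satisfies
$$\mathbb E\|\widehat c_n-c\|\le 3\operatorname{opt}(c)+K\rho_n,\qquad \rho_n=\sqrt{V/n}+\|c\|_\infty\phi_n. \tag{1}$$
Here $\phi_n$ bounds the area of tubes around the boundaries of the sets $\{c_\alpha>c_\beta\}$, and $V$ bounds two VC-dimensions. The precise conditions are recalled in Section 3. Throughout, $K$ is a positive universal constant whose value may change.

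There is good reason to expect that the constant 3 can be lowered. In ordinary density estimation with finitely many candidates, Bousquet, Kane, and Moran (2019) showed that 3 is optimal for estimates selected from the model, but that other estimates achieve 2. The constant 2 is best possible [Chan, Diakonikolas, Servedio, and Sun (2014)], and it costs essentially nothing in the remainder [Bousquet, Braverman, Efremenko, Kol, and Moran (2021); Kale, Shaeiri, and Talwar (2026)]. For mixtures of $N$ candidates, the best constant is $3-2/N$ [Aamand, Aliakbarpour, Chen, and Silwal (2026)]. When the marginals are known and the copula densities are bounded, the constant 2 is even achieved by an estimate which is itself a copula density (see Lemma 5.3).

We show that unknown marginals change this picture. Fix a large enough $V$, let $\|c\|_\infty\le2$, and let $\phi_n\le1$ exceed a constant multiple of $\sqrt{\log n/n}$. In the worst case over the models covered by (1), the smallest remainder compatible with a constant $\kappa\in[2,3]$ has order
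$$\begin{cases}\ \phi_n+(3-\kappa)^2&\text{if the estimate must be a copula density,}\\[4pt] \ \dfrac{\phi_n}{\kappa-2+\sqrt{\phi_n}}&\text{if the estimate may be any density.}\end{cases}$$
So both the constant and the term $\phi_n$ in (1) are optimal among all estimates with uniform marginals. Once that requirement is dropped, any fixed constant above 2 is available with a remainder of the same order, while the constant 2 itself turns $\phi_n$ into $\sqrt{\phi_n}$. The lower bounds apply to all estimates, whether or not they are based on ranks.

Section 2 defines two new estimates and proves oracle inequalities for them, and Section 3 bounds their estimation terms. Section 4 constructs the models behind the lower bounds. The main result is in Section 5, followed by an example in which one model, independent of $n$, exhibits both obstructions.

## 2. Minimum distance estimation with scores

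Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent with distribution function $H$, and let $\mathbb F_n,\mathbb G_n$ be the marginal empirical distribution functions. Put
$$Z_i=\big(F(X_i),G(Y_i)\big),\qquad \widehat Z_i=\big(\mathbb F_n(X_i),\mathbb G_n(Y_i)\big).$$
We identify the empirical copula $\mathbb C_n$ with the uniform measure on $\widehat Z_1,\dots,\widehat Z_n$.

Let $\mathcal A=\{\{c_\alpha>c_\beta\}:\alpha,\beta\in\Xi\}$ be the Yatracos class. Let $\mathcal G$ be the convex hull of the indicators of its members and of their complements. Given a Lipschitz *score* $\psi:\mathbb R\to[-1,1]$, define
$$\mathcal F=\{\psi(g-\tau):g\in\mathcal G,\ 0\le\tau\le1\},$$
$$\Delta_\alpha=\sup_{f\in\mathcal F}\Big|\int fc_\alpha-\int f\,\mathrm d\mathbb C_n\Big|,\qquad D_n=\sup_{f\in\mathcal F}\Big|\int f\,\mathrm d(\mathbb C_n-C)\Big|.$$
We use two scores.

- **(S.1)** For $0<\eta\le1$, let $\psi(t)=\max\{-1,\min(1,4t/\eta)\}$.
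- **(S.2)** For $0\le\eta\le1/6$, let $\psi=-W'-\eta$ on $[0,1]$, extended by constants, where
$$W(s)=s(1-s)\big[1+\eta(2s-1)+s(1-s)/2\big].$$

In (S.2) we have $W''(s)=-1+6\eta(1-2s)-6s(1-s)\in[-4,0]$. This score therefore increases from $\psi(0)=-1$ to $\psi(1)=1$, with Lipschitz constant at most 4.

**Proposition 2.1.** *For every sample, there exist a density $\widehat c_n$ and a copula density $\widehat c_n^{\,\rm cop}$ such that, for all $\alpha\in\Xi$,*
$$\|\widehat c_n-c_\alpha\|\le(1+\eta)\Delta_\alpha\quad\text{under (S.1)},\qquad \|\widehat c_n^{\,\rm cop}-c_\alpha\|\le(2-\eta)\Delta_\alpha+4\eta^2\quad\text{under (S.2)}.$$

From now on, these are our estimates. We make one choice for each of the finitely many values of $\mathbb C_n$, so they are measurable. Since $\Delta_\alpha\le\|c_\alpha-c\|+D_n$, the triangle inequality gives
$$\|\widehat c_n-c\|\le(2+\eta)\operatorname{opt}(c)+2D_n,\qquad \|\widehat c_n^{\,\rm cop}-c\|\le(3-\eta)\operatorname{opt}(c)+4\eta^2+2D_n. \tag{2}$$

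The idea of controlling the distances to all candidates at once, by a separation argument, is due to Bousquet, Kane, and Moran (2019). Tests based on weighted medians of the candidates appear in Zou (2026). Here such tests are replaced by Lipschitz functions of the rank of a candidate, which the Yatracos class alone controls. We need two lemmata.

For a finitely supported probability $\mu$ on $\Xi$ and $z\in[0,1]^2$, let $t\mapsto q_t(z)$, $0<t<1$, be the quantile function of $c_\alpha(z)$ when $\alpha$ has law $\mu$. Set $I(t)=\int q_t$. The function $I$ is bounded, nonnegative and nondecreasing, and $\int_0^1I=1$.

**Lemma 2.2.** *For every such $\mu$ and every $\tau\in[0,1]$,*
$$\sum_\alpha\mu_\alpha\Delta_\alpha\ge\int_0^1\psi(t-\tau)\big(I(t)-1\big)\,\mathrm dt.$$

*Proof.* For $s\in[0,1]$, the function
$$g_{\alpha,s}=\sum_\beta\mu_\beta\big[(1-s)\mathbf 1_{\{c_\beta<c_\alpha\}}+s\mathbf 1_{\{c_\beta\le c_\alpha\}}\big]$$
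belongs to $\mathcal G$. Draw $\alpha$ from $\mu$ and, independently, $s$ uniformly. For each fixed $z$, the variable $t=g_{\alpha,s}(z)$ is uniform on $(0,1)$, and $q_t(z)=c_\alpha(z)$ almost surely. Hence $f=\psi(g_{\alpha,s}-\tau)$ satisfies
$$\mathbb E_{\alpha,s}f(z)=\int_0^1\psi(t-\tau)\,\mathrm dt,\qquad \mathbb E_{\alpha,s}f(z)c_\alpha(z)=\int_0^1\psi(t-\tau)q_t(z)\,\mathrm dt$$
for every $z$. Now average the inequality $\Delta_\alpha\ge\int fc_\alpha-\int f\,\mathrm d\mathbb C_n$. □

**Lemma 2.3.** *Let $\mathcal K$ be the set of all densities on $[0,1]^2$, or the set of all copula densities, and let $(v_\alpha)_{\alpha\in\Xi}$ be real numbers. Suppose that for each finitely supported $\mu$ some $q\in\mathcal K$ satisfies $\sum\mu_\alpha\|q-c_\alpha\|\le\sum\mu_\alpha v_\alpha$. Then some $q\in\mathcal K$ satisfies $\|q-c_\alpha\|\le v_\alpha$ for all $\alpha$.*

*Proof.* As $L_1\times\mathbb R$ is separable, it suffices to treat a dense sequence of pairs $(c_\alpha,v_\alpha)$, which we index by $\alpha=1,2,\dots$. For fixed $j$, the set
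$$\{x\in\mathbb R^j:\text{ for some }q\in\mathcal K,\ x_\alpha\ge\|q-c_\alpha\|\text{ for all }\alpha\le j\}$$
is convex and stable under increasing a coordinate. If $(v_1,\dots,v_j)$ were outside its closure, a strictly separating hyperplane would have a nonnegative normal, contradicting the hypothesis. So there is $q^{(j)}\in\mathcal K$ with $\|q^{(j)}-c_\alpha\|\le v_\alpha+1/j$ for $\alpha\le j$.

Every bounded sequence in $L_1$ has a subsequence whose Cesàro means converge almost everywhere [Komlós (1967)]. Let $q'\ge0$ be such a limit for $(q^{(j)})$. For densities, $\|q-c_\alpha\|=2\int(c_\alpha-q)_+$. Convexity and dominated convergence therefore give $2\int(c_\alpha-q')_+\le v_\alpha$ for all $\alpha$, and it remains to find $q\in\mathcal K$ with $q\ge q'$.

By Fatou's lemma, $\gamma=1-\int q'\ge0$, and in the copula case the marginals $q'_1,q'_2$ of $q'$ are at most 1 almost everywhere. If $\gamma=0$, take $q=q'$. Otherwise add to $q'$ the constant $\gamma$ in the first case, and $(1-q_1'(u))(1-q_2'(v))/\gamma$ in the second. □

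*Proof of Proposition 2.1.* Fix $\mu$. We check the hypothesis of Lemma 2.3 for each score.

*Score (S.1).* Choose $t_0\in(0,1)$ with $I(t_0-)\le1\le I(t_0+)$, and a convex combination $q$ of $q_{t_0-}$ and $q_{t_0+}$ with integral 1. Then $q_t\le q$ for $t<t_0$ and $q_t\ge q$ for $t>t_0$, so
$$S:=\sum\mu_\alpha\|q-c_\alpha\|=\int_0^1\|q-q_t\|\,\mathrm dt=\int_0^1|I-1|.$$
Each side of $t_0$ contributes $S/2$ to the last integral. If $t_0\ge1/2$, take $\tau=t_0-\eta/4$. Then
$$S-\int_0^1\psi(t-\tau)\big(I(t)-1\big)\,\mathrm dt=\int_0^{t_0}\big(1+\psi(t-\tau)\big)\big(1-I(t)\big)\,\mathrm dt.$$
On $(0,t_0)$, the first factor is nondecreasing with integral $\eta/2$, and the second is nonincreasing with integral $S/2$. By Chebyshev's integral inequality, the right side is at most $\eta S/(4t_0)\le\eta S/2$. If $t_0<1/2$, take $\tau=t_0+\eta/4$ and argue in the same way on $(t_0,1)$. Lemma 2.2 now yields $(1-\eta/2)S\le\sum\mu_\alpha\Delta_\alpha$, and $(1-\eta/2)^{-1}\le1+\eta$.

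*Score (S.2).* The mixture $q=\sum\mu_\beta c_\beta$ is a copula density, and
$$\sum_\alpha\mu_\alpha\|q-c_\alpha\|\le\sum_{\alpha,\beta}\mu_\alpha\mu_\beta\|c_\alpha-c_\beta\|=\iint|I(t)-I(t')|\,\mathrm dt\,\mathrm dt'=2J,$$
where $J=\int_{(0,1)}s(1-s)\,\mathrm dI(s)$. Lemma 2.2 with $\tau=0$ and an integration by parts give $\sum\mu_\alpha\Delta_\alpha\ge\int W\,\mathrm dI$. Moreover,
$$W(s)-(1+\eta)s(1-s)=(1-s)^2\,s\,(s/2-2\eta)\ge-2\eta^2(1-s),$$
and $\int(1-s)\,\mathrm dI(s)=1-I(0+)\le1$. Thus $(1+\eta)J\le\sum\mu_\alpha\Delta_\alpha+2\eta^2$. Since $2/(1+\eta)\le2-\eta$, we obtain $2J\le(2-\eta)\sum\mu_\alpha\Delta_\alpha+4\eta^2$. □

## 3. A maximal inequality for the empirical copula process indexed by scores

Let $d$ be the Euclidean distance and $\delta_n=\sqrt{\log(2n)/n}$. The tube of radius $\delta$ around the boundary of $A$ is
$$A_\delta=\{z\in A:d(z,A^c)\le\delta\}\cup\{z\in A^c:d(z,A)\le\delta\}.$$
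The conditions of Biau and Wegkamp (2005), at sample size $n$ and with a common bound $V\ge1$ on the dimensions, are the following.

- **(C.1)** $F$ and $G$ are continuous, and $C$ has a bounded density $c$.
- **(C.2)** $\mathcal A$ has VC-dimension at most $V$.
- **(C.3)** Every tube $A_{\delta_n}$, $A\in\mathcal A$, lies in a member of a class $\overline{\mathcal A}$ of VC-dimension at most $V$.
- **(C.4)** Every member of $\overline{\mathcal A}$ has area at most $\phi_n$.

As usual, suprema of empirical processes are assumed to be measurable.

**Theorem 3.1.** *Under (C.1)–(C.4), a score with Lipschitz constant $\Lambda$ satisfies $\mathbb ED_n\le K\Lambda\rho_n$, with $\rho_n$ as in (1). Consequently,*
$$\mathbb E\|\widehat c_n-c\|\le(2+\eta)\operatorname{opt}(c)+K\rho_n/\eta,\qquad 0<\eta\le1, \tag{3}$$
$$\mathbb E\|\widehat c_n^{\,\rm cop}-c\|\le(3-\eta)\operatorname{opt}(c)+4\eta^2+K\rho_n,\qquad 0\le\eta\le1/6. \tag{4}$$

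*Proof.* Let $\mathbb P_n$ be the empirical measure of $Z_1,\dots,Z_n$. For a class of sets of VC-dimension at most $V$, both the expected uniform deviation of $\mathbb P_n$ and the Rademacher average are at most $K\sqrt{V/n}$ [cf. Devroye and Lugosi (2001, Chapters 3 and 4)].

Let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle [Ledoux and Talagrand (1991, Theorem 4.12)], applied to $\psi-\psi(0)$, give
$$\mathbb E\sup_{f\in\mathcal F}\Big|\int f\,\mathrm d(\mathbb P_n-C)\Big|\le4\Lambda\,\mathbb E\sup_{g,\tau}\Big|\frac1n\sum_{i=1}^n\epsilon_i\big(g(Z_i)-\tau\big)\Big|\le K\Lambda\sqrt{V/n}.$$
The last step uses that passing to a convex hull does not change a Rademacher average.

Next, the Lipschitz property and convexity show that
$$\sup_{f\in\mathcal F}\Big|\int f\,\mathrm d(\mathbb C_n-\mathbb P_n)\Big|\le\Lambda\sup_{A\in\mathcal A}\frac1n\sum_{i=1}^n\big|\mathbf 1_A(\widehat Z_i)-\mathbf 1_A(Z_i)\big|.$$
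We bound the supremum on the right as Biau and Wegkamp do. Massart's (1990) inequality $\mathbb P\{\|\mathbb F_n-F\|_\infty>t\}\le2e^{-2nt^2}$ shows that $\max_id(\widehat Z_i,Z_i)\le\delta_n$ with probability at least $1-2/n$. On this event, the supremum is at most $\sup_{\overline A\in\overline{\mathcal A}}\mathbb P_n(\overline A)$. Its expectation is therefore at most $2/n+K\sqrt{V/n}+\|c\|_\infty\phi_n$.

This proves the bound on $\mathbb ED_n$, and (3) and (4) follow from (2). □

## 4. Two unfavorable models

For $0\le\kappa\le3$, define the best remainder
$$R_n(\kappa,\mathcal C)=\inf_{\widehat q}\ \sup_H\ \big\{\mathbb E\|\widehat q-c\|-\kappa\operatorname{opt}(c)\big\}.$$
The supremum is over all $H$ with continuous marginals and copula density $c\le2$. The infimum is over all density-valued measurable functions $\widehat q$ of the sample. Define $R_n^{\rm cop}(\kappa,\mathcal C)$ in the same way, with $\widehat q$ restricted to copula densities. Both quantities are nonincreasing in $n$ and nondecreasing in $\mathcal C$, and $R_n\le R_n^{\rm cop}$.

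An unknown marginal hides fine structure. Cut $[0,1)$ into $M$ equal intervals, called *blocks*. For a copula density $p$, let $\overline p$ be obtained by averaging $p(\cdot,v)$ over each block. The next lemma is a birthday argument, as in Chan et al. (2014), except that the randomness is placed in the marginal and $p$ stays fixed.

**Lemma 4.1.** *There is a random strictly increasing map $T:[0,1)\to[0,1)$ with the following property. If $(U_i,Y_i)_{i\le n}$ is a sample from a copula density $p$, independent of $T$, then the law of $(T(U_i),Y_i)_{i\le n}$ is within $n^2/M$, in total variation, of the law of a sample from $\overline p$.*

*Proof.* Take independent uniform variables $\xi_0,\dots,\xi_{M-1}$ on $[0,1]$ and set
$$T\Big(\frac{j+s}M\Big)=\frac{j+(1-1/M)\xi_j+s/M}M,\qquad 0\le s<1.$$
The $U_i$ lie in distinct blocks except with probability at most $\binom n2/M$. Given a sample for which they do, the $T(U_i)$ are independent, and each is within $1/M$ in total variation of the uniform law on the block of $U_i$. Redrawing each $U_i$ uniformly in its block produces a sample from $\overline p$. Finally, $\binom n2+n\le n^2$. □

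For each value of $T$, the pair $(T(U_1),Y_1)$ has continuous marginals and copula density $p$. So $T$ may serve as a prior in lower bounds.

Both models live on a *band* $B=[0,1)\times[v_0,v_0+b)\subset[0,1]^2$. Cut $B$ into four equal quarters by its two midlines. Let $\chi$ equal $1$ on the lower left and upper right quarters, $-1$ on the other two, and $0$ off $B$. The map
$$\pi(u,v)=\big(2u \bmod 1,\ 2(v-v_0)/b \bmod 1\big),\qquad (u,v)\in B,$$
sends each quarter onto $[0,1)^2$. For $f$ on $[0,1)^2$, let $\widetilde f=f\circ\pi$ on $B$ and $\widetilde f=0$ elsewhere. Then $\chi\widetilde f$ integrates to zero on every horizontal and every vertical line.

Let $\ell(u)\in\{1,2,3\}$ indicate in which third of its block $u$ lies. We always take $M$ even, so that on $B$ the label $\ell$ is a function of $\pi(u,v)$. All subdivisions below are into half-open pieces.

**The first model.** Fix $N\ge2$. For $\alpha=1,\dots,N$, let $S_\alpha=\pi^{-1}\big([0,1)\times[\frac{\alpha-1}N,\frac\alpha N)\big)$. For $0<\varepsilon\le1/5$, put
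$$e=\mathbf 1_{\{\chi=1,\,\ell=1\}}-\mathbf 1_{\{\chi=-1,\,\ell=2\}},\qquad c_\alpha=1+\tfrac12\big(\mathbf 1_{S_\alpha}-\tfrac1N\big)(e+\varepsilon\chi). \tag{5}$$
These are copula densities bounded by 2. Indeed, on a horizontal line the first factor in parentheses is constant and the second has integral zero. On a vertical line, within each half of the band, the roles are reversed.

**Proposition 4.2.** *Given $n$, $N$ and $B$, one can choose $M$ and $\varepsilon$ so that the model (5) satisfies*
$$R_n^{\rm cop}(\kappa,\mathcal C)\ge\frac b{6N}\Big(3-\kappa-\frac3N\Big),\qquad 0\le\kappa\le3.$$

*Proof.* Let $a=b/(6N)$, and let $c_\alpha^0$ be (5) with $\varepsilon=0$. As true copula densities we take
$$p_\alpha=c_\alpha^0-\tfrac12\chi\mathbf 1_{S_\alpha}\mathbf 1_{\{\ell=3\}}.$$
They have values in $[1/2,3/2]$, and $\operatorname{opt}(p_\alpha)\le a+\varepsilon$. Since $e$ has block average $\chi/3$, we get $\overline p_\alpha=1-\chi/(6N)$, which does not depend on $\alpha$.

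Write $p_\alpha=p_*+s_\alpha$, where
$$p_*=1-\frac e{2N},\qquad s_\alpha=\tfrac12\mathbf 1_{S_\alpha}\big(e-\chi\mathbf 1_{\{\ell=3\}}\big),\qquad\|s_\alpha\|=2a.$$
The natural center $p_*$ is not a copula density. Its first marginal is $1-\frac b{4N}(\mathbf 1_{\{\ell=1\}}-\mathbf 1_{\{\ell=2\}})$, which is at $L_1$ distance $a$ from 1. Hence $\|q-p_*\|\ge a$ for every copula density $q$.

Splitting the integral over $S_\alpha$ and its complement gives
$$\|q-p_\alpha\|\ge\|s_\alpha\|+\|q-p_*\|-2\int_{S_\alpha}|q-p_*|.$$
The sets $S_\alpha$ are disjoint, so
$$\frac1N\sum_\alpha\|q-p_\alpha\|\ge2a+\Big(1-\frac2N\Big)\|q-p_*\|\ge\Big(3-\frac2N\Big)a.$$

Now draw $\alpha$ uniformly, and $T$ as in Lemma 4.1. Given $\alpha$, the law of the data is within $n^2/M$ of a law that does not depend on $\alpha$. The loss is at most 2, so every copula-valued estimate has average risk at least $(3-2/N)a-2n^2/M$. It suffices to arrange that $2n^2/M+3\varepsilon\le a/N$. □

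**The second model.** Here each candidate oscillates on one slice of a rectangle, and the order of two candidates oscillates only where their slices cross. The excess error will be proportional to the area of a slice, whereas (C.4) sees only the area of a crossing.

Fix an integer $k\ge1$ and let $m=\lceil\sqrt{2n}\,\rceil$. Cut $Q=[\frac14,\frac34)\times[0,1)$ into $2m$ vertical stripes of width $w=1/(4m)$, numbered from the left. Let $g_0$ and $g_1$ be the indicators of the odd and of the even stripes, respectively. Cut $Q$ also into $k$ equal horizontal slices $S_{0,1},\dots,S_{0,k}$, and into $k$ equal vertical slices $S_{1,1},\dots,S_{1,k}$.

For $\alpha=(\sigma,i,t)\in\{0,1\}\times\{1,\dots,k\}\times\{0,1\}$, define two functions on $[0,1)^2$ by
$$(h_\alpha,\omega_\alpha)=\begin{cases}(g_\sigma,\,2)&\text{on }S_{\sigma,i},\\ (t,\,1+2t)&\text{on }Q\setminus S_{\sigma,i},\\ (0,\,2)&\text{off }Q.\end{cases}$$
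With $M$ a multiple of $8km$ and $0<\varepsilon\le1/5$, put
$$c_\alpha=1+\tfrac12\chi\big(\mathbf 1_{\{\ell=1\}}+\varepsilon\big)\big(\widetilde h_\alpha+\varepsilon\widetilde\omega_\alpha\big). \tag{6}$$
These are copula densities bounded by 2. As in (5), the terms in $\varepsilon$ serve only to simplify the Yatracos sets.

**Proposition 4.3.** *Given $n$, $k$ and $B$, one can choose $M$ and $\varepsilon$ so that the model (6) satisfies*
$$R_n(\kappa,\mathcal C)\ge\frac b{12k}\Big(\frac15-\frac{(\kappa-2)(k-1)}2\Big),\qquad0\le\kappa\le3.$$

*Proof.* Set $a=b/12$ and $\theta=(k-1)/(2k)$. As true copula densities we take
$$p_\alpha=1+\tfrac12\chi\Big(\mathbf 1_{\{\ell=1\}}\widetilde h_\alpha+\mathbf 1_{\{\ell=2\}}\big(\widetilde g_\sigma-\widetilde h_\alpha\big)\Big).$$
They have values in $[1/2,3/2]$, and their block averages $\overline p_\sigma=1+\chi\widetilde g_\sigma/6$ depend on $\sigma$ only. The sets $\Omega_j=\pi^{-1}(Q)\cap\{\ell=j\}$ have area $b/6$.

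*The approximation term.* Fix $\sigma$ and draw $(i,t)$ uniformly. At each point of $Q$, $h_\alpha$ equals $1-g_\sigma$ with probability $\theta$, and $g_\sigma$ with probability $1-\theta=\theta+1/k$. Comparing $p_\alpha$ with (6), we get
$$\mathbb E_{i,t}\operatorname{opt}(p_\alpha)\le\frac12\int_{\Omega_2}\mathbb E_{i,t}|\widetilde g_\sigma-\widetilde h_\alpha|+K\varepsilon=a\theta+K\varepsilon. \tag{7}$$

*The loss.* Write an arbitrary density $q$ as $1+\chi s/2$ on $B$. The same two-point law gives, on $\pi^{-1}(Q)$,
$$\mathbb E_{i,t}|s-\widetilde h_\alpha|\ge\theta+\frac{|s-\widetilde g_\sigma|}k,\qquad \mathbb E_{i,t}\big|s-(\widetilde g_\sigma-\widetilde h_\alpha)\big|\ge\theta.$$
Integrating the first inequality over $\Omega_1$ and the second over $\Omega_2$, we obtain
$$\mathbb E_{i,t}\|q-p_\alpha\|\ge2a\theta+\frac{L_\sigma(q)}k,\qquad L_\sigma(q)=\frac12\int_{\Omega_1}|s-\widetilde g_\sigma|. \tag{8}$$
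Since $|g_0-g_1|=1$ on $Q$, we always have $L_0(q)+L_1(q)\ge a$.

*Hiding $\sigma$.* Let $\vartheta$ be the piecewise linear map through the points $(0,0)$, $(\frac14+w,\frac14)$, $(\frac34,\frac34-w)$ and $(1,1)$. It translates the even stripes onto the odd ones. Let $T_1$ map each half of $[0,1)$ to itself, acting as $\vartheta$ in the coordinate $x=2u \bmod 1$. Let $T_0$ be the identity. Denote by $P_\sigma$ the law of $n$ independent copies of $(T_\sigma(U),Y)$, where $(U,Y)$ has density $\overline p_\sigma$.

For $\sigma=1$, the density of one copy equals $\overline p_0$ where $\frac14\le x<\frac34-w$. Elsewhere it equals $1+4w$ or $(1+4w)^{-1}$, while $\overline p_0=1$. Its chi-square divergence from $\overline p_0$, and hence its Kullback–Leibler divergence, is at most $(4w)^2=m^{-2}$. By Pinsker's inequality, the total variation distance between $P_0$ and $P_1$ is at most $\sqrt{n/(2m^2)}\le1/2$. Every estimate $\widehat q$ therefore satisfies
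$$\mathbb E_{P_0}L_0(\widehat q)+\mathbb E_{P_1}L_1(\widehat q)\ge a/2. \tag{9}$$

*Conclusion.* Draw $\alpha$ uniformly and $T$ as in Lemma 4.1. Take a sample from $p_\alpha$ and apply $T_\sigma\circ T$ to its first coordinates. Given $\alpha$, the law of the data is within $n^2/M$ of $P_\sigma$. By (8) and (9), the average risk of $\widehat q$ is at least $2a\theta+a/(4k)-2n^2/M$. Together with (7), this gives
$$R_n(\kappa,\mathcal C)\ge\frac a{4k}-(\kappa-2)a\theta-\frac{2n^2}M-K\varepsilon.$$
Choose $M$ and $\varepsilon$ so that $2n^2/M+K\varepsilon\le a/(20k)$. □

It remains to check that these models satisfy the conditions of Section 3.

**Lemma 4.4.** *There is a universal constant $V_0$ with the following property. Let $\mathcal C$ be a finite or countable union of models (5) and (6), built on disjoint bands. Then, for every $n$, (C.2)–(C.4) hold with $V=V_0$ and with either of the choices*
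$$\phi_n=288\,\delta_n+\sup\frac b{2k^2},\qquad\quad \phi_n=288\,\delta_n+8\delta_n\sup\Big(\frac{bm}{k^2}+1\Big).$$
*The suprema run over the components of type (6), and are zero if there are none.*

*Proof.* Call a set *simple* if it is a union of at most 32 axis-parallel rectangles. Consider $A=\{c_\alpha>c_\beta\}$. There are three cases.

- *Different bands.* Here $A=\{c_\alpha>1\}\cup\{c_\beta<1\}$. The sign of $c_\alpha-1$ is $(2\cdot\mathbf 1_{S_\alpha}-1)\chi$ in (5) and $\chi$ in (6). So $A$ is simple.
- *The same model (5).* The sign of $c_\alpha-c_\beta$ is $(\mathbf 1_{S_\alpha}-\mathbf 1_{S_\beta})\chi$, so $A$ is simple.
- *The same model (6).* The function $h_\alpha+\varepsilon\omega_\alpha$ takes the values $2\varepsilon$ and $1+2\varepsilon$ on its own slice. On the rest of $Q$ it is constant, equal to $\varepsilon$ or $1+3\varepsilon$, and thus lies below both of these values or above both. If $\alpha$ and $\beta$ have the same $\sigma$, it follows that $A$ is simple. Otherwise, let $E$ be the inverse image under $\pi$ of the intersection of their slices. Then $A\setminus E$ is simple. The set $E$ consists of four rectangles of width $1/(4k)$ and height $b/(2k)$, and on each of them $A$ agrees with $\{\widetilde g_0=1\}$ or with its complement.

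Every $A$ is thus a Boolean combination of a bounded number of rectangles and of one fixed set, namely the union over the bands of the sets $\{\widetilde g_0=1\}$. This bounds the VC-dimension of $\mathcal A$ by a universal constant.

Put $E=\emptyset$ when $A$ is simple. At most 144 lines support the sides of the rectangles forming $A\setminus E$ and $E$. Let $L$ be the set of points of the unit square within $\delta_n$ of these lines. Its area is at most $288\delta_n$. We have $A_{\delta_n}\subset L\cup E$, which gives the first choice of $\phi_n$.

For the second choice, note that in a band of type (6) the stripe edges have abscissas in $(8m)^{-1}\mathbb Z$. Let $\Gamma$ be the union, over these bands, of the points of the band whose abscissa is within $\delta_n$ of the corresponding lattice. Then $A_{\delta_n}\subset L\cup(E\cap\Gamma)$, and $E\cap\Gamma$ has area at most
$$4\cdot\frac b{2k}\cdot2\delta_n\Big(\frac{2m}k+2\Big)\le8\delta_n\Big(\frac{bm}{k^2}+1\Big).$$
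For either choice, the majorizing sets are Boolean combinations of a bounded number of rectangles and at most one fixed set. Their VC-dimension is again bounded by a universal constant. □

## 5. Main result

Let $\mathfrak M_n(V,\phi)$ be the collection of models that satisfy (C.2)–(C.4) at sample size $n$, with dimension bound $V$ and $\phi_n=\phi$. Combining Sections 3 and 4 gives matching bounds.

**Theorem 5.1.** *Fix $V\ge V_0$. For all $n$, all $\phi$ with $400\,\delta_n\le\phi\le1$, and all $\kappa\in[2,3]$,*
$$\sup_{\mathcal C\in\mathfrak M_n(V,\phi)}R_n(\kappa,\mathcal C)\asymp\frac{\phi}{\kappa-2+\sqrt\phi},\qquad\quad \sup_{\mathcal C\in\mathfrak M_n(V,\phi)}R_n^{\rm cop}(\kappa,\mathcal C)\asymp\phi+(3-\kappa)^2.$$
*The constants in the lower bounds are universal, and those in the upper bounds depend on $V$ only.*

*Proof.* For the upper bounds, note that $\rho_n\le K\sqrt V\phi$. Apply (3) with $\eta=\max(\kappa-2,\sqrt\phi)$. If $\kappa-2\ge\sqrt\phi$, the remainder is at most $K\sqrt V\phi/(\kappa-2)$. Otherwise, since $\operatorname{opt}(c)\le2$, it is at most $2\sqrt\phi+K\sqrt{V\phi}$. For $R_n^{\rm cop}$, apply (4) with $\eta=3-\kappa$ when $3-\kappa\le1/6$. In the remaining range, $R_n^{\rm cop}\le2\le72(3-\kappa)^2$.

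For the first lower bound, use the model (6) with
$$k=\Big\lceil\frac1{5(\kappa-2+\sqrt\phi)}\Big\rceil,\qquad b=\frac{k^2\phi}2.$$
Since $k\le6/(5\sqrt\phi)$, we have $b\le1$. The model belongs to $\mathfrak M_n(V,\phi)$ by Lemma 4.4, because $288\delta_n+\phi/4\le\phi$. As $(\kappa-2)(k-1)\le1/5$, Proposition 4.3 gives
$$R_n(\kappa,\mathcal C)\ge\frac b{120k}=\frac{k\phi}{240}\ge\frac{\phi}{1200(\kappa-2+\sqrt\phi)}.$$

The same model has $R_n^{\rm cop}(\kappa,\mathcal C)\ge\phi/240$. For $\kappa<3$, use also the model (5) with $b=1$ and $N=\lceil6/(3-\kappa)\rceil\le7/(3-\kappa)$. It belongs to $\mathfrak M_n(V,\phi)$ by Lemma 4.4, and Proposition 4.2 gives $R_n^{\rm cop}(\kappa,\mathcal C)\ge(3-\kappa)^2/84$. □

**Remark.** No constant below 2 admits a remainder that vanishes uniformly over these models. For $0\le\kappa<2$, the model (6) with $b=1$ and $k\ge2/\sqrt\phi$ lies in $\mathfrak M_n(V,\phi)$ and has $R_n(\kappa,\mathcal C)\ge(2-\kappa)/48$.

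**Remark.** Theorem 5.1 describes what conditions (C.1)–(C.4) can guarantee. The unfavorable candidates oscillate rapidly, which these conditions allow, and we claim no lower bound for particular smooth families. We have not determined the sharp dependence on $V$ or on $\|c\|_\infty$, and we make no claim about computational cost.

The models in Theorem 5.1 change with $n$. We finish with an example which does not, and in which both obstructions are caused by the unknown marginals.

**Theorem 5.2.** *Let $r_n\to0$ be any sequence. There is a countable model $\mathcal C$ of copula densities bounded by 2, satisfying (C.2)–(C.4) for every $n$ with $V=V_0$ and $\phi_n=400\,\delta_n$, such that:*

*(i) If the marginals are known, some copula-valued estimate satisfies $\mathbb E\|\widehat q-c\|\le2\operatorname{opt}(c)+K\delta_n$ for all $n$ and all copula densities $c\le2$.*

*(ii) For all $n\ge2$,*
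$$\frac1{Kn^{1/4}\log n}\le R_n(2,\mathcal C)\le K\Big(\frac{\log n}n\Big)^{1/4}.$$

*(iii) For each $\kappa\in[2,3)$, we have $R_n^{\rm cop}(\kappa,\mathcal C)\ge r_n$ for all large $n$.*

Part (i) rests on the following lemma. Multiplicative weights are used to obtain the constant 2 by Kale, Shaeiri, and Talwar (2026); see also Bousquet et al. (2021) and Zou (2026). We give a short version of the argument that keeps the marginals uniform.

**Lemma 5.3.** *Let $c_1,\dots,c_N$, $N\ge2$, and $c$ be copula densities bounded by 2. From a sample $Z_1,\dots,Z_n$ with density $c$, one can construct a copula density $\widehat q$ such that*
$$\mathbb E\|\widehat q-c\|\le2\min_\alpha\|c_\alpha-c\|+K\sqrt{\log N/n}.$$

*Proof.* At step $i$, we have positive weights $\mu_{i,\alpha}$, summing to 1 and determined by $Z_1,\dots,Z_{i-1}$. Consider $\sum_\alpha\mu_{i,\alpha}\int f_\alpha(q-c_\alpha)$, where $q$ ranges over the copula densities bounded by 2, and $|f_\alpha|\le1$. Both ranges are convex and weakly compact in $L_2$. The expression is affine and weakly continuous in each of $q$ and $(f_\alpha)$. It therefore has a saddle point $(q_i,(f_{i,\alpha}))$, minimal in $q$ and maximal in $(f_\alpha)$ [Sion (1958)]. At this point,
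$$\int f_{i,\alpha}(q_i-c_\alpha)=\|q_i-c_\alpha\|\ \text{ for all }\alpha,\qquad\sum_\alpha\mu_{i,\alpha}\int f_{i,\alpha}(q_i-c)\le0. \tag{10}$$

Let $\gamma_{i,\alpha}\in[-2,2]$ be $\int f_{i,\alpha}q_i-f_{i,\alpha}(Z_i)$, rounded down to a multiple of $1/n$. The rounding leaves finitely many histories, so all choices are measurable. Exponential weighting of these gains guarantees, for every $\alpha$,
$$\sum_{i=1}^n\gamma_{i,\alpha}\le\sum_{i=1}^n\sum_\beta\mu_{i,\beta}\gamma_{i,\beta}+K\sqrt{n\log N}$$
[cf. Cesa-Bianchi and Lugosi (2006, Theorem 2.2)].

By the second part of (10), the double sum has nonpositive expectation. By the first part,
$$\mathbb E\|q_i-c_\alpha\|\le\|c-c_\alpha\|+\mathbb E\gamma_{i,\alpha}+1/n.$$
Hence $\widehat q=n^{-1}\sum_iq_i$ satisfies $\mathbb E\|\widehat q-c_\alpha\|\le\|c-c_\alpha\|+K\sqrt{\log N/n}$ for every $\alpha$. The triangle inequality completes the proof. □

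*Proof of Theorem 5.2.* Choose $n_1<n_2<\cdots$ such that $r_n\le(j+1)^{-4}$ whenever $n>n_j$. Let $b_j=1/(4j^2)$. Since $2\sum b_j<1$, there are disjoint bands $B_j,B_j'$, $j\ge1$, with $B_j$ and $B_j'$ of height $b_j$.

On $B_j$, place the model of Proposition 4.3 for sample size $2^j$, with
$$m_j=\big\lceil2^{(j+1)/2}\big\rceil,\qquad k_j=\big\lceil\sqrt{b_jm_j}\,\big\rceil.$$
On $B_j'$, place the model of Proposition 4.2 for sample size $n_j$, with $N=j+1$. Let $\mathcal C$ be the union of all these models. Because $b_jm_j\le k_j^2$, the second choice in Lemma 4.4 gives (C.2)–(C.4).

*(i)* We construct a $1/n$-net of $\mathcal C$ in $L_1$. Candidates from bands with $j>n$ are within $1/n$ of the constant 1. For $j\le n$, keep the $j+1$ candidates on $B_j'$, and keep the $4k_j$ candidates on $B_j$ if $k_j\le n$. If $k_j>n$, two candidates on $B_j$ with the same $t$ differ by at most 1, on a set of area at most $b_j/k_j\le1/n$. Two representatives then suffice. The net has at most $Kn^2$ members. With known marginals the $Z_i$ are observed, so Lemma 5.3 applies to this net.

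*(ii)* The upper bound is (3) with $\eta=\sqrt{\delta_n}$. For the lower bound, the numbers $b_jm_j$ are bounded away from zero, so $k_j\le K\sqrt{b_jm_j}$. With $j=\lceil\log_2n\rceil$, Proposition 4.3 gives
$$R_n(2,\mathcal C)\ge R_{2^j}(2,\mathcal C)\ge\frac{b_j}{60k_j}\ge\frac1K\sqrt{\frac{b_j}{m_j}}\ge\frac1{Kn^{1/4}\log n}.$$

*(iii)* Let $n_{j-1}<n\le n_j$. For large $j$, Proposition 4.2 gives
$$R_n^{\rm cop}(\kappa,\mathcal C)\ge R_{n_j}^{\rm cop}(\kappa,\mathcal C)\ge\frac{3-\kappa-3/(j+1)}{24j^2(j+1)}\ge j^{-4}\ge r_n.\qquad\square$$
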